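# On Online Isotonic Regression with an Unknown Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sequential prediction of labels on a known partial order, when an adversary chooses both the labels and the order in which the points are visited. The benchmark is the best monotone function in hindsight. That function is the same for all proper losses, and we ask if an online forecaster can be equally indifferent to the loss. We first let the loss be known, and bound the minimax regret from below using a greedy decomposition of the order. We then let the loss be unknown, and turn the same decomposition into a short list of calibration tests. The main result is a polynomial time forecaster whose regret, on every partial order with $n$ points, is within a factor $O(\log^6 n)$ of the minimax regret for all proper losses simultaneously. This includes the squared loss, the unbounded logarithmic loss and all cost-sensitive classification losses. No such result holds for general comparison classes. Against only two monotone functions, not knowing the loss can raise the regret from a constant to order $n^{1/3}$.

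## I. Introduction

Fitting a monotone function to data is a standard way to turn scores, doses or risk factors into probabilities. A classical attraction of the method is that the user does not have to choose a loss. On any partial order, the least squares fit also minimizes the logarithmic loss and every other proper loss [1], [13]. Its statistical theory on grids and graphs is developed in [3], [11].

The online problem was introduced by Kotłowski, Koolen and Malek [15]. For $n$ totally ordered points they obtain regret $O(n^{1/3}\log^{2/3}n)$ for the squared and logarithmic losses and $\tilde O(\sqrt n)$ for the absolute loss, with a separate forecaster for each loss. Efficient prediction on general partial orders is left open, both there and in the random order model of [16]. A grid-ordered instance arises in [17].

Forecasting for an unknown loss has been studied under the names U-calibration [14], [18] and omniprediction [9], [19]. When the benchmark is a constant prediction, one forecaster can combine regret $\tilde O(\sqrt n)$ for bounded losses with logarithmic regret for smooth ones [8]. For a finite class $\mathcal H$, the forecaster of [19] has regret $\tilde O(\sqrt{n\log|\mathcal H|})$ for all bounded proper losses. A common bound of this kind is set by the hardest loss, and it misses the rate $n^{1/3}$ already on a total order.

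Here we ask for one efficient forecaster that attains the minimax regret of each loss on each partial order, and we construct it up to logarithmic factors. The proof uses three known ideas. Forecast hedging [5], [10] gives calibration on a list of tests. Calibration errors are weighed against the distance to a decision threshold, as in [12]. Ordered blocks are played against incomparable blocks, as in the multipartite versions of Dilworth's theorem [6], [7]. The new step is a multiscale decomposition which replaces the exponentially many upper sets by polynomially many tests, and which also yields a lower bound for every loss.

Section II defines the game and the losses. Section III gives the lower bound, and Section IV gives the forecaster and the main theorem. Some particular losses are worked out in Section V. Section VI treats other comparison classes, and Section VII concludes.

## II. Problem Statement

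Let $P$ be a known partial order with $n\ge2$ points, and let $\mathcal F$ be the set of order-preserving functions $f:P\to[0,1]$. In round $t=1,\dots,n$ the adversary selects a point $x_t$ not selected before. The forecaster draws a prediction $p_t\in[0,1]$, and a label $y_t\in[0,1]$ is revealed. The label may depend on the whole past and on the distribution of $p_t$, but not on the current draw.

Write $v(\theta)=\theta(1-\theta)$. For a measure $w$ on $(0,1)$ define
$$
e_\theta(y,p)=(y-\theta)\big(1\{y>\theta\}-1\{p>\theta\}\big)\ge 0,\qquad 
\ell_w(y,p)=\int e_\theta(y,p)\,w(d\theta).
$$

**Assumption:** The measure satisfies $\int v\,dw<\infty$.

This makes $\ell_w(y,p)$ finite for $0<p<1$. The loss need not be bounded, smooth or convex in $p$. It is proper, since a label $Y$ with mean $q$ satisfies
$$
\mathbb E\,e_\theta(Y,p)-\mathbb E\,e_\theta(Y,q)=e_\theta(q,p)\ge0. \tag{1}
$$
Conversely, every proper loss for binary labels that is finite for $0<p<1$ and zero at perfect predictions has this form, up to the convention at its jumps [20]. For labels in $[0,1]$ the $\ell_w$ are the Bregman divergences [4]. The choice $w=2\,d\theta$ gives the squared loss, $w=d\theta/v(\theta)$ gives the logarithmic loss, and a point mass gives a cost-sensitive classification loss.

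The regret and the minimax regret are
$$
\mathrm{Reg}_w=\sum_{t=1}^n\ell_w(y_t,p_t)-\inf_{f\in\mathcal F}\sum_{t=1}^n\ell_w(y_t,f(x_t)),\qquad 
V_w=\inf_{\text{forecaster}}\ \sup_{\text{adversary}}\ \mathbb E\,\mathrm{Reg}_w .
$$
The forecasters in the definition of $V_w$ know $w$ and have unlimited computing power. Our aim is to come close to $V_w$ in polynomial time without knowing $w$.

We write $\lesssim$ for an inequality up to a universal constant, and put
$$
J=\lfloor\log_2n\rfloor,\qquad s(z)=\min\{z,\sqrt z\},\qquad \rho(p,\theta)=|\arcsin\sqrt p-\arcsin\sqrt\theta|.
$$
We will use that
$$
|v(p)-v(\theta)|\le|p-\theta|,\qquad |\sqrt p-\sqrt\theta|\le\rho(p,\theta)\le\frac{\pi}{2}\,\frac{|p-\theta|}{\sqrt{v(\theta)}}. \tag{2}
$$
For the last inequality, let $p=\sin^2\beta$ and $\theta=\sin^2\alpha$ with $\alpha,\beta\in[0,\pi/2]$. Then $|p-\theta|=|\sin(\alpha-\beta)|\sin(\alpha+\beta)$, and $\sin(\alpha+\beta)\ge\sin\alpha\cos\alpha=\sqrt{v(\theta)}$.

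## III. Prediction with a Known Loss

### A. Decomposing the Order

A *stack* is a sequence of disjoint subsets of $P$, called *blocks*, such that each point of a block lies below each point of every later block. An upper or lower set of $P$ splits at most one block of a stack. We write $|C|$ for the number of points in a stack $C$.

For each $j=0,\dots,J$ we partition $P$ into a family $\mathcal C_j$ of stacks. Let $D=2^j$. First set aside any $D+(n\bmod D)$ points as a stack with one block. Then repeat the following steps on the set $R$ of remaining points until it is empty.

1. Draw an arc $z\to z'$ between points of $R$ if the set $(z,z']=\{x\in R:z<x\le z'\}$ has at least $D$ points.
2. If there is an arc, find a longest path $z_0\to\dots\to z_r$. Choose $D$ points from each $(z_{k-1},z_k]$, and remove these $r$ blocks as a stack.
3. If there is no arc, remove any $D$ points as a stack with $r=1$ block.

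The graph is acyclic, so this takes polynomial time. Every block has at least $D$ and fewer than $2D$ points, and $\mathcal C_J$ consists of the single block $P$. The partitions for different $j$ need not be nested.

If the procedure finds only a short stack, then $R$ must be wide. To state this, call two disjoint sets *incomparable* if no point of one is comparable to a point of the other.

**Lemma 1.** *Suppose that a stack with $r$ blocks is removed from $R$. Then $R$ can be partitioned into levels $R_0,\dots,R_r$, with the level an order-preserving function of the point, such that $R_h$ contains $k_h\ge0$ pairwise incomparable sets of at least $D$ points each, and*
$$
|R|\lesssim D\log^2 n\,\Big(r+\sum_{h=0}^rk_h\Big).
$$

**Proof:** Let the level of $z$ be the largest number of arcs in a path ending at $z$. It is at most $r$. It is order-preserving, because $x\to z$ and $z\le z'$ imply $x\to z'$. There is no arc within a level. Hence, for $z\le z'$ in $R_h$, at most $D$ points $x\in R_h$ satisfy $z\le x\le z'$.

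For $z\in S\subseteq R_h$ let $d_S(z)=|\{x\in S:x\ge z\}|$. Counting pairs $z\le x\le x'$ by their top point gives
$$
\sum_{x\in S,\ x\ge z}d_S(x)\le D\,d_S(z).
$$
Thus at most half of the points $x\ge z$ have $d_S(x)>2D$. Deleting all points with $d_S\le2D$ therefore at least halves the degree of every survivor. Starting from $R_h$, nothing is left after $J+1$ such deletions. So one of the deleted sets, from now on called $S$, has $|S|\ge|R_h|/(J+1)$ and $d_S\le2D$ on $S$.

For some $k\in\{0,\dots,J+1\}$, at least $|S|/(J+2)$ points $z\in S$ have $|\{x\in S:x\le z\}|\in(2^{k-1},2^k]$. Mark the points of $S$ independently with probability $2^{-k}$. For each such $z$, the probability that exactly one point $x\le z$ is marked is at least $1/(2e)>1/6$. Fix a marking for which this happens for at least $|S|/(6(J+2))$ points $z$, and group these points by their marked $x$.

Each group has at most $d_S(x)\le 2D$ points. Different groups are incomparable, since two comparable points must have the same marked point below them. Merge the groups into $k_h$ sets of size between $D$ and $3D$, leaving fewer than $D$ points over. Then
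$$
|R_h|\le6(J+1)(J+2)(3k_h+1)D,
$$
and we sum over $h$. **Q.E.D.**

### B. A Lower Bound

Let $I=[a,b)\subseteq[0,1]$ and let $m$ be a positive integer. Call the pair $(I,m)$ *admissible* if $\rho(a,b)\le1/(20\sqrt m)$, so that $m$ coin tosses cannot resolve the interval. Its *cost* is $m$ and its *value* is $\int_Is(mv(\theta))\,w(d\theta)$.

**Lemma 2.** *Let $G_1,G_2,\dots$ be disjoint subsets of $P$, and let the pairs $([a_k,b_k),|G_k|)$ be admissible. Suppose that $b_k\le a_l$ whenever $k\ne l$ and a point of $G_k$ lies below a point of $G_l$. Then $V_w$ is at least $1/50$ of the sum of the values.*

**Proof:** Consider one set, with $m$ points and interval $[a,b)$. Give it independent Bernoulli labels with mean $q\in\{a,b\}$ and sum $Y$. On this set let $f^*$ be $Y/m$ clipped to $[a,b]$. The loss of the constant $q$ minus the loss of $f^*$ equals
$$
\int_{[a,b)}(Y-m\theta)^+\,dw\quad\text{if }q=a,\qquad \int_{[a,b)}(m\theta-Y)^+\,dw\quad\text{if }q=b .
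$$
Take $q=b$ and $\theta\in[a,b)$ with $\theta\le1/2$, and put $\sigma^2=mv(\theta)\ge m\theta/2$. We claim that
$$
\mathbb E(m\theta-Y)^+\ge s(\sigma^2)/25. \tag{3}
$$
By (2), $\sqrt{mb}\le\sqrt{m\theta}+1/20$. If $\sigma^2\le1/4$, then $mb\le0.6$, and the event $Y=0$ alone contributes at least $0.4\,m\theta\ge 0.4\sigma^2$.

If $\sigma^2>1/4$, let $Z$ be a centered binomial variable with parameters $m$ and $\theta$. Then $\mathbb EZ^4\le3\sigma^4+\sigma^2\le7\sigma^4$, and Hölder's inequality gives
$$
\mathbb E|Z|\ge\sigma^3/(\mathbb EZ^4)^{1/2}\ge\sigma/\sqrt7. \tag{4}
$$
Moreover, $m(b-\theta)\le\sqrt{m\theta}/10+1/400\le0.147\sigma$. A monotone coupling of the two binomial variables gives $\mathbb E(m\theta-Y)^+\ge\frac12\mathbb E|Z|-m(b-\theta)\ge\sigma/25$. This proves (3).

The case $q=a$, $\theta>1/2$ is symmetric. Hence, for one of the two choices of $q$, the expected difference in loss is at least $1/50$ of the value.

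The adversary makes this choice for each $G_k$ and presents these sets first. By the hypothesis, $f^*$ is order-preserving on their union. Extend it to $P$ by taking at $x$ the largest value assigned to a point $z\le x$, or $0$ if there is none. Then present the remaining points, with Bernoulli labels of mean $f^*(x)$. By (1), no forecaster does better in expectation than the means $q$ in the first phase, or than $f^*$ in the second. **Q.E.D.**

A *plan* is a finite collection of admissible pairs with disjoint intervals. Its cost and value are the sums over its pairs. For $D\le N$, let $H_w(D,N)$ be the supremum of the values of plans with all $m\le D$ and cost at most $N$.

Suppose that a plan has all $m\le M$ and cost $N'$. Scan it from left to right, and start a new part whenever the cost of the current part would exceed $M$. Two consecutive parts cost more than $M$ together. Thus the plan splits into at most
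$$
2N'/M+1 \tag{5}
$$
consecutive parts, each of cost at most $M$.

The quantity that will describe the minimax regret is
$$
\Lambda_w=\max_{0\le j\le J}\ \sum_{C\in\mathcal C_j}H_w(2^j,|C|). \tag{6}
$$

**Lemma 3.** $\Lambda_w\lesssim V_w\log^3n$.

**Proof:** Fix $j$ and let $D=2^j$. Any plan of cost at most $n$ can be placed on consecutive segments of a linear extension of $P$. Lemma 2 then gives
$$
H_w(D,|C|)\le50V_w\qquad\text{for every }C\in\mathcal C_j. \tag{7}
$$
Now let $C$ be a stack with $r$ blocks removed from $R$, so that $|C|=rD$. Take the levels of Lemma 1, and a plan with all $m\le D$ and cost at most $rD$. By (5) the plan splits into consecutive parts $1,\dots,g$ of cost at most $D$, where $g\le2r+1$.

For a shift $c\in\{1-r,\dots,g\}$, assign part $h+c$, if it exists, to level $h$. Place a copy of that part on each of the $k_h$ incomparable sets, using consecutive segments of a linear extension of the set.

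The hypothesis of Lemma 2 holds. Indeed, suppose that $x<x'$ lie in different segments. Then either $x$ has a lower level, or both points lie in the same set and $x$ is in an earlier segment.

There are at most $4r$ shifts, and each level meets each part under exactly one of them. Averaging Lemma 2 over the shifts gives
$$
H_w(D,|C|)\sum_hk_h\le200\,rV_w .
$$
Together with (7) and Lemma 1, this yields
$$
H_w(D,|C|)\lesssim\frac{|C|}{|R|}\,V_w\log^2n .
$$
Over the successive removals, the ratios $|C|/|R|$ sum to at most $1+\frac12+\dots+\frac1n$. The stack that was set aside is covered by (7). **Q.E.D.**

## IV. Prediction with an Unknown Loss

### A. The Forecaster

Let $\Pi_j$ be the matrix that averages a function on $P$ over each block of $\mathcal C_j$. For $i\le j$ put
$$
A_{ij}=\Pi_i\Pi_{i+1}\cdots\Pi_{j-1},
$$
where $A_{ii}$ is the identity. These matrices are doubly stochastic. A *run* is a union of consecutive blocks of one stack. Define
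$$
\mathcal G=\{A_{ij}1_E:\ 0\le i\le j\le J,\ E\text{ a run of a stack in }\mathcal C_j\}.
$$
This is a set of at most $(J+1)^2n^2$ functions from $P$ to $[0,1]$.

The predictions will lie on the grid $\{k/(2n):1\le k\le2n-1\}$. A *test* is a triple $\tau=(g,I,\lambda)$, where $g\in\mathcal G$, $I$ is an interval of the grid, and $\lambda\in\{\pm2^{-k}:0\le k\le J\}$. Put
$$
a_\tau(x,p)=\lambda g(x)1\{p\in I\},\qquad b_\tau(x,p)=\frac{e^{a_\tau(x,p)}-1}{1+p(e^{a_\tau(x,p)}-1)},
$$
$$
W_{\tau,t}=\exp\sum_{k\le t}\Big[a_\tau(x_k,p_k)(y_k-p_k)-a_\tau(x_k,p_k)^2v(p_k)\Big],\qquad W_t=\sum_\tau W_{\tau,t}.
$$
In round $t$ the forecaster computes, at every grid point,
$$
F_t(p)=\sum_\tau\frac{W_{\tau,t-1}}{W_{t-1}}\,b_\tau(x_t,p).
$$
If $F_t\le0$ at the smallest grid point, it predicts that point. Otherwise, if $F_t\ge0$ at the largest grid point, it predicts that point. In the remaining case there are neighbors $p<p'$ with $F_t(p)>0\ge F_t(p')$, and it randomizes between them so that $F_t(p_t)$ has mean zero.

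The rule has no tuning parameter and makes no reference to a loss. It uses a polynomial number of arithmetic operations and exponentials.

**Lemma 4.** *Let $L=\ln(e+W_n)\ge1$. Against any adversary, $\mathbb Ee^L\le n^{O(1)}$. Moreover, for every $g\in\mathcal G$ and every interval $I$,*
$$
\Big|\sum_{t:\,p_t\in I}g(x_t)(y_t-p_t)\Big|\le3\Big(L\sum_{t:\,p_t\in I}g(x_t)v(p_t)\Big)^{1/2}+2L. \tag{8}
$$

**Proof:** Write $a=a_\tau(x,p)$ and $b=b_\tau(x,p)$. Then $|a|\le1$ and $|b|\le e-1<2$. By convexity in $y$,
$$
e^{a(y-p)}\le e^{-ap}\big(1+p(e^a-1)\big)\big(1+b(y-p)\big)\le e^{a^2v(p)}\big(1+b(y-p)\big).
$$
The second step bounds the moment generating function of a centered Bernoulli variable, using $e^z\le1+z+z^2$ for $|z|\le1$. It follows that
$$
W_t\le W_{t-1}\big(1+F_t(p_t)(y_t-p_t)\big).
$$
In the first two cases of the rule, $F_t(p_t)(y_t-p_t)\le1/n$. In the third case its conditional mean equals that of $F_t(p_t)(p-p_t)$, which is at most $1/n$. Hence $\mathbb EW_n\le eW_0$, and $W_0$ is the number of tests.

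Let $Q\le n/4$ be the sum on the right of (8). Since $\ln W_{\tau,n}\le L$ and $g^2\le g$, the left side is at most $\lambda Q+L/\lambda$ for each $\lambda\in\{1,\frac12,\dots,2^{-J}\}$. If $Q\le L$, take $\lambda=1$. Otherwise take $\lambda$ between $\frac12\sqrt{L/Q}$ and $\sqrt{L/Q}$. **Q.E.D.**

### B. The Regret at One Threshold

For $f\in\mathcal F$ let $U=\{f>\theta\}$, which is an upper set. The regret against $f$ at the threshold $\theta$ is
$$
\begin{aligned}
r_\theta(f)&=\sum_t\big[e_\theta(y_t,p_t)-e_\theta(y_t,f(x_t))\big]\\
&=\sum_{t:\,p_t\le\theta}1_U(x_t)(y_t-\theta)+\sum_{t:\,p_t>\theta}1_{P\setminus U}(x_t)(\theta-y_t).
\end{aligned} \tag{9}
$$
Call $\theta$ *extreme* if $\theta<1/(2n)$ or $\theta\ge1-1/(2n)$. All predictions then lie on one side of $\theta$, and
$$
r_\theta(f)\le n\min\{\theta,1-\theta\}\le2nv(\theta). \tag{10}
$$
For any other $\theta$ we have $v=v(\theta)\ge1/(4n)$. Let $i=i(\theta)$ be the least nonnegative integer with $2^iv\ge1/8$. Then $i\le J$ and
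$$
1/8\le2^iv\le1/4. \tag{11}
$$
For $j\ge i$ and $C\in\mathcal C_j$, define
$$
m_C(\theta)=\sum_{t:\ |p_t-\theta|\le\sqrt{v/2^j}}(A_{ij}1_C)(x_t).
$$
This is a weighted count of the predictions near $\theta$.

**Lemma 5.** *For every $f\in\mathcal F$ and every $\theta$ that is not extreme,*
$$
r_\theta(f)\lesssim L\sum_{j=i}^J\ \sum_{C\in\mathcal C_j}\Big(1+\sqrt{v\min\{m_C(\theta),2^j\}}\Big).
$$

**Proof:** Each of the two sums in (9) has the form $\sum_{t\in T}u(x_t)z_t$. Here $u$ is the indicator of an upper or lower set, $T$ is the set of rounds with $p_t$ on one side of $\theta$, and
$$
z_t=\pm(y_t-\theta)=\pm(y_t-p_t)-d_t,\qquad d_t=|p_t-\theta|,
$$
with a fixed sign. Let $T_j=\{t\in T:d_t\le\sqrt{v/2^j}\}$ for $i\le j\le J$, and let $T_{J+1}=\emptyset$. Each of the sets $T\setminus T_i$, $T_j$ and $T_j\setminus T_{j+1}$ is defined by an interval of predictions, so (8) applies to it.

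*Rounds outside $T_i$.* By (11), these rounds have $d_t>2v\ge\min\{\theta,1-\theta\}$. They therefore have $p_t>\theta$ if $\theta\le1/2$, and $p_t<\theta$ if $\theta>1/2$. In both cases $z_t\le2v$, and $v(p_t)\le2d_t$ by (2).

On a stack of $\mathcal C_i$, the set $\{u=1\}$ is a run, possibly empty, together with a part of one block. That part contributes at most $2^{i+1}\cdot2v\le1$. If $\Delta$ is the sum of $d_t$ over these rounds in the run, then the run contributes at most $3\sqrt{2L\Delta}+2L-\Delta\le7L$. The total is $O(L)$ per stack.

*Rounds in $T_i$.* Here $d_t\le3v$ and $v(p_t)\le4v$. Since $A_{ij}\Pi_j=A_{i,j+1}$ for $j<J$, telescoping gives
$$
\sum_{t\in T_i}u(x_t)z_t=\sum_{j=i}^J\sum_{t\in T_j}\big(A_{ij}(u-\Pi_ju)\big)(x_t)\,z_t+\sum_{j=i}^J\ \sum_{t\in T_j\setminus T_{j+1}}(A_{ij}\Pi_ju)(x_t)\,z_t. \tag{12}
$$
Write $u-\Pi_ju$ and $\Pi_ju$ as the sums of their restrictions to the stacks $C\in\mathcal C_j$. We bound the contribution of each stack. The function $\varphi=(u-\Pi_ju)1_C$ satisfies $|\varphi|\le1_B$ for a single block $B$ of $C$, because at most one block is split.

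*First sum in (12), $j=i$.* If $\theta\le1/2$, then $|z_t|\le y_t+\theta\le(y_t-p_t)+7v$. If $\theta>1/2$, then likewise $|z_t|\le(p_t-y_t)+7v$. Apply (8) to $1_B$. Since $v|B|\le1/2$, the contribution is $O(L)$.

*First sum in (12), $j>i$.* Let $B'$ range over the blocks of $\mathcal C_{j-1}$. Put $g_{B'}=A_{i,j-1}1_{B'}\in\mathcal G$ and $\gamma_{B'}=|B\cap B'|/|B'|$. From $A_{ij}=A_{i,j-1}\Pi_{j-1}$ we get
$$
A_{ij}\varphi=\sum_{B'}c_{B'}g_{B'}\ \text{ with }|c_{B'}|\le\gamma_{B'},\qquad A_{ij}1_B=\sum_{B'}\gamma_{B'}g_{B'},\qquad\sum_{B'}\gamma_{B'}\le4 .
$$
Let $m=\sum_{t\in T_j}(A_{ij}1_B)(x_t)$, so that $m\le\min\{m_C(\theta),2^{j+1}\}$. By (8) and the Cauchy–Schwarz inequality, the terms $\pm(y_t-p_t)$ contribute at most $12\sqrt{Lvm}+8L$. The terms $d_t$ contribute at most $m\sqrt{v/2^j}\le\sqrt{2vm}$.

*Second sum in (12).* The block averages of $u$ lie in $[0,1]$ and are monotone along $C$. Hence $(\Pi_ju)1_C$ is a convex combination of zero and indicators of runs, and it suffices to treat one run $E$. Let
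$$
m=\sum_{t\in T_j\setminus T_{j+1}}(A_{ij}1_E)(x_t)\le m_C(\theta).
$$
For $j<J$, the contribution is by (8) at most
$$
6\sqrt{Lvm}+2L-m\sqrt{v/2^{j+1}}\ \le\ 2L+\min\Big\{6\sqrt{Lv\,m_C(\theta)},\ 9L\sqrt{2^{j+1}v}\Big\}.
$$
For $j=J$ it is at most $6\sqrt{Lvm}+2L$, and $m\le n<2^{J+1}$.

Since $L\ge1$, every contribution has the stated form. **Q.E.D.**

### C. All Losses at Once

A prediction can be near only a short range of thresholds. This turns the bound of Lemma 5 into the value of a plan, and leads to the main result.

**Theorem 1.** *On every partial order with $n\ge 2$ points and against every adversary, the forecaster of Section IV-A satisfies*
$$
\mathrm{Reg}_w\lesssim L\,\Lambda_w\log^2n\lesssim L\,V_w\log^5n\qquad\text{for all }w\text{ simultaneously}.
$$
*Here $\mathbb EL\lesssim\log n$, and for each $\delta\in(0,1)$ we have $L\lesssim\log(n/\delta)$ with probability at least $1-\delta$. In particular, for every $w$,*
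$$
\mathbb E\,\mathrm{Reg}_w\lesssim V_w\log^6n\qquad\text{and}\qquad\frac{\Lambda_w}{\log^3n}\lesssim V_w\lesssim\Lambda_w\log^3n .
$$

**Proof:** The statements about $L$ follow from Lemma 4 by the inequalities of Jensen and Markov. By Lemma 3, it remains to show that $\int r_\theta(f)\,dw\lesssim L\Lambda_w\log^2n$ for each $f\in\mathcal F$.

Suppose that $2^k\le D\le N$. Since $\sqrt{v(\sin^2\alpha)}=\frac12\sin2\alpha$, the set $\{\theta:2^kv(\theta)\le1\}$ lies within $\rho$-distance $\frac\pi22^{-k/2}$ of $\{0,1\}$. It is therefore covered by $O(1)$ intervals that are admissible with $m=2^k$. Each of them is a plan, so
$$
\int_{\{2^kv\le1\}}2^kv\,dw\lesssim H_w(D,N). \tag{13}
$$
By (10) and (13) with $k=J$, the extreme thresholds contribute at most a constant times $H_w(2^J,n)\le\Lambda_w$.

Let $\Theta_i$ be the set of other thresholds with $i(\theta)=i$. Fix $j\ge i$ and $C\in\mathcal C_j$, and put $D=2^j$. We claim that
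$$
\int_{\Theta_i}\Big(1+\sqrt{v(\theta)\min\{m_C(\theta),D\}}\Big)dw\lesssim H_w(D,|C|). \tag{14}
$$
First, (11) and (13) with $k=i$ give $w(\Theta_i)\lesssim H_w(D,|C|)$.

Next, divide $[0,1)$ into half-open intervals of equal $\rho$-length between $1/(40\sqrt D)$ and $1/(20\sqrt D)$. For each interval $I$ that meets $\Theta_i$, let
$$
\mu_I=\min\Big\{D,\ \sup_{\theta\in I\cap\Theta_i}m_C(\theta)\Big\}.
$$
By (2), round $t$ enters $m_C(\theta)$ only if $\rho(p_t,\theta)\le\pi/(2\sqrt D)$. This is possible for only $O(1)$ of the intervals, and hence
$$
\sum_I\mu_I\lesssim\sum_t(A_{ij}1_C)(x_t)=|C|.
$$

On the intervals with $\mu_I<2^i$, the square root in (14) is at most $1$, so these are covered by the bound on $w(\Theta_i)$. On the others put $m_I=\lceil\mu_I\rceil\le\min\{D,2\mu_I\}$. Then $m_Iv\ge1/8$ on $\Theta_i$, and the square root is at most $\sqrt8\,s(m_Iv)$. The pairs $(I,m_I)$ form a plan with all $m_I\le D$ and cost $O(|C|)$. By (5) with $M=|C|$, its value is $O(H_w(D,|C|))$. This proves (14).

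Finally, integrate Lemma 5 and sum (14) over $C$ and over the at most $(J+1)^2$ pairs $i\le j$. **Q.E.D.**

Randomization cannot be removed. Against a deterministic forecaster, the labels $y_t=1\{p_t\le1/2\}$ force regret at least $n/4$ at the threshold $1/2$, also on a total order.

## V. Example

We first evaluate (6) for the squared and logarithmic losses. For $w=d\theta/v$, an admissible pair whose interval has $\rho$-length $\rho_k$ has value at most $2\rho_k\sqrt{m_k}$. This is in turn at most $2(\rho_k^2m_k)^{1/3}$. Since $\sum\rho_k\le\pi/2$, the first bound gives $H_w(D,N)\lesssim\sqrt D$. The second gives $H_w(D,N)\lesssim N^{1/3}$ by Hölder's inequality.

For the smaller measure $w=2\,d\theta$, let $m=\min\{D,\lfloor N^{2/3}\rfloor\}$. Take $\lfloor\sqrt m\rfloor$ consecutive intervals of $\rho$-length $1/(20\sqrt m)$, starting at $1/2$. Their total cost is at most $N$, and each has value of order one. For both losses, therefore,
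$$
\Lambda_w\asymp\max_j\sum_{C\in\mathcal C_j}\min\{2^{j/2},|C|^{1/3}\}.
$$
Thus the two losses have the same minimax regret on every partial order, up to logarithmic factors. A unit point mass at $\theta$ instead gives $\Lambda_w=\max_j|\mathcal C_j|\,s(2^jv(\theta))$, where $|\mathcal C_j|$ is the number of stacks.

Now let $P$ be totally ordered. A direct calculation then removes most of the logarithms. The family $\mathcal C_0$ has at most three stacks, so (9) consists of at most six sums, each over one run and one side of $\theta$. Suppose that such a sum has $m$ terms and that their distances $|p_t-\theta|$ add up to $\Delta$. By (2) and (8), it is at most $3\sqrt{Lvm}+7L-\Delta/2$. For any $\eta>0$ we have $3\sqrt{Lvm}\le\frac12\eta\sqrt v\,m+\frac92L\sqrt v/\eta$. Hence
$$
r_\theta(f)\lesssim L+L\sqrt v/\eta+\eta\sqrt v\,\big|\{t:|p_t-\theta|<\eta\sqrt v\}\big| .
$$
Integrate against $d\theta/v$, using (2), and using (10) for the extreme thresholds. The result is $O(L\log n+L/\eta+\eta^2n)$.

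The choice $\eta=(L/n)^{1/3}$ gives expected regret $O(n^{1/3}\log^{2/3}n)$ for both the logarithmic and the squared loss. One forecaster thus matches the two loss-specific bounds of [15]. It also has expected regret $O(\sqrt{n\log n})$ at every single threshold.

## VI. Two Extensions

### A. Several Candidate Orders

Suppose that $M$ partial orders on the same $n$ points are given, and run the forecaster with the union of their sets $\mathcal G$. The only change in the proof is that $\mathbb Ee^L\le Mn^{O(1)}$. With probability at least $1-\delta$, the regret for every order and every loss is then within a factor $O(\log^5n\,\log(nM/\delta))$ of the corresponding minimax regret. The running time is polynomial in $n$ and $M$.

For example, consider $d$ features without ties. The functions that are monotone in $k$ unknown features, in unknown directions, are covered with $M\le(2d)^k$.

### B. Smaller Comparison Classes

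The lower bound of Section III uses that an isotonic function stays isotonic when its values are moved by an increasing map. This lets the adversary place the difficult labels wherever the loss has its weight. For a class without this freedom, the analogue of Theorem 1 can fail by a polynomial factor.

**Theorem 2.** *Let $P$ be totally ordered with $n=5k^3$ points, where $k\ge2$. There are $f^+,f^-\in\mathcal F$ such that the following holds when regret is measured against the better of these two functions.*

*(a) If $w$ is known and has a density between $1$ and $2$, then regret at most $2\ln2$ is attainable.*

*(b) For every forecaster there are a binary label sequence and such a measure $w$ for which the expected regret is at least $k/100$.*

**Proof:** For (a), parametrize the prediction by $u=w((0,p))$. The derivative of the loss in $u$ is $p-y$, and the second derivative is at least $1/2$ almost everywhere. Hence $e^{-\ell_w/2}$ is concave in $u$. Exponentially weighted averaging of two experts in this parametrization has regret at most $2\ln2$ [2, Proposition 3.1].

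For (b), cut $P$ into $5k$ consecutive segments of $m=k^2$ points, and present the points in increasing order. Let $\eta=1/(20k)$ and $q_h=1/4+(2h-1)\eta$. On segment $h$ let $f^\pm=q_h\pm\eta$, and draw independent Bernoulli labels with mean $q_h$ and sum $Y_h$. Put $I_h=[q_h-\eta,q_h+\eta)$.

For fixed labels, let $r^\pm$ be the regret against $f^\pm$ when $w$ is Lebesgue measure on $(0,1)$, averaged over the forecaster's randomization. Define $r_h^\pm$ in the same way with Lebesgue measure on $I_h$. Outside segment $h$, the values of $f^+$, $f^-$ and the label mean all lie on the same side of every $\theta\in I_h$. By (1),
$$
\mathbb Er^\pm\ge-n\eta^2/2,\qquad\mathbb Er_h^\pm\ge-m\eta^2/2,\qquad r_h^+-r_h^-=2\eta(Y_h-mq_h).
$$
Let $w^\pm$ have density $2$ on those $I_h$ with $r_h^\pm>0$, and density $1$ elsewhere. The regret against $f^+$ under $w^+$ and the regret against $f^-$ under $w^-$ add up to at least
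$$
r^++r^-+\sum_h\max\{r_h^+,r_h^-\}.
$$
By (4) and $v(q_h)\ge3/16$, the expectation of this sum is at least
$$
5k\Big(\eta\sqrt{3m/112}-\tfrac32m\eta^2\Big)>k/50 .
$$
So for some label sequence one of the two regrets is at least $k/100$. **Q.E.D.**

## VII. Conclusions

The purpose of this paper has been to carry the loss invariance of isotonic regression over to adversarial online prediction. On every partial order, one polynomial time forecaster is minimax optimal up to logarithmic factors for all the losses $\ell_w$, and the rate is given by (6). Theorem 2 shows that this does not follow from a general principle about unknown losses.

We have not optimized the exponent of the logarithm or the degree of the running time. It remains open whether the factor $\log^6n$ can be replaced by a constant.
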